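# A tight $\kappa^{3/4}$ law for deterministic large scale nonconvex optimization with an unknown preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex quadratic, conjugate gradients pay a factor $\sqrt\kappa$ for a preconditioner that leaves condition number $\kappa$. We determine the corresponding factor for nonconvex functions in high dimension. Let the curvature of $f$ lie between $-B$ and $B$ for an unknown matrix $B\succ0$, and let the available preconditioner $M$ place the eigenvalues of $MB$ in $[1/\kappa,1]$. First we show that a restarted scheme of Nonlinear Conjugate Gradient type, given $\kappa$, reaches $\|\nabla f\|_{B^{-1}}\le\varepsilon$ with $O(\kappa^{3/4}\Delta/\varepsilon^2)$ gradients, where $\Delta\ge\varepsilon^2$ bounds the initial gap. No continuity of the Hessian is needed. Then we prove a matching lower bound for every deterministic method that uses at most $n/2$ function values. It holds when the dimension $n$ is at least a constant multiple of the bound and $\Delta/\varepsilon^2\ge C\log^6(2\kappa)$. In this regime no preconditioner built from past gradients improves the exponent $3/4$. We also give bounds for weakly convex and for Polyak–Łojasiewicz functions.

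**Keywords:** Nonlinear Conjugate Gradient method, Large scale optimization, Preconditioning, Oracle complexity.

## 1 Introduction

We consider the large scale unconstrained problem $\min_{x\in\mathbb R^n}f(x)$, where $f$ is smooth and possibly nonconvex. A standard tool for it is the Preconditioned Nonlinear Conjugate Gradient (PNCG) method [11, 16], whose search directions are
$$p_k=-Mg_k+\beta_kp_{k-1},$$
with $g_k$ the current gradient and $M\succ0$ a preconditioner. For convex quadratics the role of $M$ is well understood. If $\kappa$ is the condition number of the preconditioned Hessian, the cost of the gradient method is proportional to $\kappa$ and that of conjugate gradients to $\sqrt\kappa$. The latter is optimal when $n$ is large [14].

For nonconvex functions, Caliciotti, Fasano and Roma [2] embed preconditioners with bounded eigenvalues in the convergent method of Grippo and Lucidi [10]. They also build matrix-free preconditioners from a modified secant equation, as a by-product of the iterations. Their work raises two quantitative questions. How does the cost depend on the quality of the preconditioner when $f$ is not convex? Can a preconditioner assembled from past gradients reduce that cost, when there are fewer iterations than variables?

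We answer both questions in the worst case. Suppose that the curvature of $f$ lies between $-\theta B$ and $B$, that the eigenvalues of $MB$ lie in $[1/\kappa,1]$, and that $1/\kappa\le\theta\le1$. Let $\Delta$ bound the initial gap and put $T=\Delta/\varepsilon^2\ge1$. With the ideal preconditioner $B^{-1}$, the gradient method reaches $\|\nabla f\|_{B^{-1}}\le\varepsilon$ in $O(T)$ steps. When $B$ is unknown, and $\kappa$ and $\theta$ are given, we prove the following.

- A restarted PNCG scheme with $\beta_k=1$ and a safeguarding gradient step needs $O(\kappa^{3/4}\theta^{1/4}T)$ gradients, and $O(\log2\kappa)$ function values per gradient. It stores a constant number of vectors.
- This order is optimal among deterministic methods using at most $n/2$ function values, provided $T\ge C\log^6(2\kappa)$ and $n\ge C\kappa^{3/4}\theta^{1/4}T$. In the same range, the lower bound applies to the iterations of BFGS, L-BFGS and the method of [2], initialized with $M$ and using any linesearch.
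- If $\theta=1$ and $f$ satisfies a Polyak–Łojasiewicz inequality with constant $\sigma$ in the metric of $B$, the scheme halves the gap every $O(\kappa^{3/4}/\sigma)$ gradients. For one halving this is optimal among the same methods, provided $1/\sigma\ge C\log^6(2\kappa)$ and $n\ge C\kappa^{3/4}/\sigma$.

Thus the exponent of $\kappa$ rises from $1/2$ for nearly convex functions ($\theta=1/\kappa$) to $3/4$ for general ones ($\theta=1$).

To our knowledge, earlier dimension-free bounds under a Lipschitz gradient alone give only the exponent $1$ when $\theta=1$. This is so for the gradient method [17] and for restarted conjugate gradients [6]. Accelerated proximal methods [3] give $\kappa\theta^{1/2}T$ up to logarithms. The Euclidean lower bounds of [4, 19] exclude acceleration when no better metric is assumed to exist, so they do not conflict with our results. Methods that learn the best preconditioner have been analysed mainly for convex functions, with a learning cost that grows with $n$ [9, 12].

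Several of our ingredients come from earlier work. Controlling a sum of gradients by a linesearch goes back to Nemirovsky and Yudin [14]; see also [15]. Restarts that produce a small average of nearby gradients appear in [7, 13], where a Lipschitz Hessian yields the rate $\varepsilon^{-7/4}$. Chain functions, quadratic links and adversarial rotations are the tools of [4, 5, 14]; see [20] for the sharp lower bound under a Lipschitz Hessian. The new elements in our lower bound are a chain whose gradient is only polylogarithmic in its length, and low curvature directions that no gradient reveals.

Section 2 states the setting and Section 3 analyses the algorithm. Section 4 builds the chain, and Section 5 derives the lower bounds from it. Section 6 concludes, and the Appendix proves an extension lemma.

We write $\|\cdot\|$ for the Euclidean norm, $\|s\|_B^2=s^TBs$, $g(x)=\nabla f(x)$ and $f^*=\inf f$. The symbols $C,C_1,C_2$ and $\gamma$ denote positive absolute constants. The values of $C$ and $\gamma$ may change from line to line.

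## 2 General remarks on nonconvex preconditioning

Let $\theta\in(0,1]$. We call a matrix $B\succ0$ *$\theta$-admissible* for $f\in C^1(\mathbb R^n)$ if
$$-\frac\theta2\|s\|_B^2\le f(x+s)-f(x)-g(x)^Ts\le\frac12\|s\|_B^2\qquad\text{for all }x,s.\tag{2.1}$$
For $f\in C^2$ this means $-\theta B\preceq\nabla^2f\preceq B$. It is standard that $1$-admissibility is equivalent to $\|g(x+s)-g(x)\|_{B^{-1}}\le\|s\|_B$.

**Assumption 2.1**

a) $f\in C^1(\mathbb R^n)$, and the starting point $x_0$ satisfies $f(x_0)-f^*\le\Delta$.

b) There is a $\theta$-admissible matrix $B$, which is not known.

c) The preconditioner satisfies $\kappa^{-1}M^{-1}\preceq B\preceq M^{-1}$, and $1/\kappa\le\theta\le1$.

The condition $\theta\ge1/\kappa$ excludes no function, since $\theta$ can be increased. The change of variables $x=M^{1/2}\tilde x$ reduces to $M=I$ and preserves $\|g\|_{B^{-1}}$. This norm is a natural measure of stationarity, because the ideal step $-B^{-1}g$ lowers $f$ by at least $\frac12\|g\|_{B^{-1}}^2$.

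For statements about function values we add the Polyak–Łojasiewicz condition, with $\sigma\in(0,1]$:
$$\|g(x)\|_{B^{-1}}^2\ge2\sigma\,(f(x)-f^*)\qquad\text{whenever }f(x)\le f(x_0).\tag{2.2}$$
For example, let $f(x)=h(Ax)$ with $A$ invertible, where $h$ has a $1$-Lipschitz gradient and Euclidean Polyak–Łojasiewicz constant $\sigma$. Then (2.1) and (2.2) hold with $B=A^TA$ and $\theta=1$.

The following inequality takes the place of Hessian continuity in our analysis.

**Lemma 2.2** *If (2.1) holds, then for all $x,z$*
$$\|g(z)-g(x)\|_{B^{-1}}^2\le6\left[f(x)-f(z)+g(z)^T(z-x)+\theta\|z-x\|_B^2\right].$$

**Proof:** Put $s=z-x$ and $y=g(z)-g(x)$. Bound $f(x+w)$ from above by (2.1) at $x$, and from below by (2.1) at $z$. This gives
$$y^Tw-\tfrac12\|w\|_B^2-\tfrac\theta2\|w-s\|_B^2\le f(x)-f(z)+g(z)^Ts.$$
Now use $\frac\theta2\|w-s\|_B^2\le\|w\|_B^2+\theta\|s\|_B^2$ and take $w=B^{-1}y/3$. □

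For the lower bounds we take $M=I$ and $x_0=0$, and consider two classes of methods. A *deterministic method* requests values or gradients of $f$ at points determined by the previous answers and the parameters of the problem. A *span method* acquires one gradient per iteration, at a point in the span of the gradients already acquired. It may choose that point in any way, so linesearches and subspace minimizations are free.

**Remark 2.3** The preconditioner of [2], started from the identity, is a multiple of $I$ plus a matrix whose range lies in the span of past gradients. The resulting PNCG method is therefore a span method, for every choice of $\beta_k$, steplengths and update parameters. The same is true of BFGS and L-BFGS with scalar initial matrices.

## 3 Global complexity of a restarted PNCG

We describe one cycle of the algorithm. Each new cycle starts from the last point of the previous one, and may use a different $M$ satisfying Assumption 2.1.

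**Algorithm R-PNCG (one cycle)**

**Data:** A point $x_0$, a preconditioner $M$, an integer $K\ge1$.

**Step 0:** Set $p_0=0$ and $k=1$.

**Step 1:** Let $\varphi(t)=f(x_{k-1}+tp_{k-1})-f(x_{k-1})$ and $\omega=\min\{0,\varphi(1)\}$. Set $[\alpha,\bar\alpha]=[0,1]$.

**Step 2:** Repeat $\lceil\log_2K\rceil$ times: with $t=(\alpha+\bar\alpha)/2$, set $\alpha=t$ if $\varphi(t)\le\omega t$, and $\bar\alpha=t$ otherwise.

**Step 3:** Set $z_k=x_{k-1}+\alpha p_{k-1}$, $g_k=g(z_k)$ and $p_k=-Mg_k+p_{k-1}$.

**Step 4:** Let $x_k$ be whichever of $x_{k-1}+p_{k-1}$ and $z_k-Mg_k$ has the lower value of $f$. If $k=K$ return $x_K$. Otherwise increase $k$ by one and go to *Step 1*.

**Remark 3.1** An iteration costs one gradient and $\lceil\log_2K\rceil+2$ function values. The scheme has the PNCG recurrence, but it does not reduce to linear conjugate gradients on quadratics.

First we show that the decrease of $f$ controls both the sum of the gradients and the distance travelled.

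**Proposition 3.2** *Let Assumption 2.1 hold with $M=I$, and put $D=f(x_0)-f(x_K)$. Then $f(x_k)\le f(z_k)\le f(x_{k-1})$ and $\|p_k\|\le4\sqrt D$ for $1\le k\le K$. Moreover $\|z_{k+1}-z_k\|\le8\sqrt D$ for $1\le k<K$.*

**Proof:** *Step 2* preserves $\varphi(\alpha)\le\omega\alpha$ and $\varphi(\bar\alpha)\ge\omega\bar\alpha$, and ends with $\bar\alpha-\alpha\le1/K$. Hence $f(z_k)\le f(x_{k-1})$. By (2.1) and $B\preceq I$,
$$\omega\le\frac{\varphi(\bar\alpha)-\varphi(\alpha)}{\bar\alpha-\alpha}\le g_k^Tp_{k-1}+\frac{\|p_{k-1}\|^2}{2K}.$$
Also $f(z_k-g_k)\le f(z_k)-\frac12\|g_k\|^2$. Thus $f(x_k)\le f(z_k)$, and $\delta_k=f(x_{k-1})-f(x_k)$ is at least $\max\{-\omega,\frac12\|g_k\|^2\}$. It follows that
$$\|p_k\|^2=\|p_{k-1}\|^2-2g_k^Tp_{k-1}+\|g_k\|^2\le\left(1+\frac1K\right)\|p_{k-1}\|^2+4\delta_k.$$
Since $\sum_k\delta_k=D$ and $(1+1/K)^K\le4$, we get $\|p_k\|^2\le16D$. Finally, $\|x_k-z_k\|\le\max\{\|p_{k-1}\|,\|g_k\|\}\le4\sqrt D$ and $\|z_{k+1}-x_k\|\le\|p_k\|$. □

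**Proposition 3.3** *Under Assumption 2.1, a cycle of any length $K$ satisfies*
$$\|g(x_0)\|_{B^{-1}}^2\le416\left(\frac\kappa{K^2}+1+\theta K^2\right)\big(f(x_0)-f(x_K)\big).\tag{3.1}$$

**Proof:** We may take $M=I$. Note that $z_1=x_0$ and $p_k=-\sum_{i\le k}g_i$. Summation by parts and Proposition 3.2 give
$$\sum_{k=1}^Kg_k^T(z_k-z_1)=\sum_{j=1}^{K-1}(z_{j+1}-z_j)^T(p_j-p_K)\le64KD.$$
Furthermore $f(z_1)-f(z_k)\le D$ and $\|z_k-z_1\|_B^2\le64K^2D$. By Lemma 2.2,
$$\frac1K\sum_{k=1}^K\|g_k-g_1\|_{B^{-1}}^2\le6(65+64\theta K^2)D\le400(1+\theta K^2)D.$$
Since $g_1=-p_K/K-\frac1K\sum_k(g_k-g_1)$ and $B^{-1}\preceq\kappa I$,
$$\|g_1\|_{B^{-1}}\le\left(\frac{4\sqrt\kappa}K+20\sqrt{1+\theta K^2}\right)\sqrt D.$$
The Cauchy–Schwarz inequality yields (3.1). □

Balancing the first and last terms in (3.1) gives the upper bound. From now on we write $\Lambda=\sqrt{\theta\kappa}\ge1$.

**Theorem 3.4** *Let Assumption 2.1 hold, and run Algorithm R-PNCG with $K=\lceil(\kappa/\theta)^{1/4}\rceil$.*

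*(i) Let $\Delta\ge\varepsilon^2$. Stop at the first cycle that lowers $f$ by at most $\varepsilon^2/(2500\Lambda)$. Its starting point satisfies $\|g\|_{B^{-1}}\le\varepsilon$, and at most $5002\,\kappa^{3/4}\theta^{1/4}\Delta/\varepsilon^2$ gradients are used.*

*(ii) If (2.2) holds and $0<\tau\le1/2$, the gap $f-f^*$ is reduced by the factor $\tau$ within $C\kappa^{3/4}\theta^{1/4}\sigma^{-1}\log(1/\tau)$ gradients.*

**Proof:** We have $K\le2(\kappa/\theta)^{1/4}$, so $\kappa/K^2+1+\theta K^2\le6\Lambda$. By (3.1), a cycle started at $x$ lowers $f$ by at least $\|g(x)\|_{B^{-1}}^2/(2500\Lambda)$. This justifies the stopping test in (i), which is met within $2500\Lambda\Delta/\varepsilon^2+1$ cycles. Under (2.2), each cycle multiplies the gap by at most $1-\sigma/(1250\Lambda)$. Both counts now follow from $\Lambda K\le2\kappa^{3/4}\theta^{1/4}$. □

## 4 A chain function with a small gradient

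The lower bound will mirror Theorem 3.4. The hard function has about $\Lambda T$ stages, and each takes about $(\kappa/\theta)^{1/4}$ gradients to cross. In this section we build the part that links the stages.

A usual chain with $m$ stages has gradients of size $\sqrt m$, which would make the gap in Section 5 too large. We therefore let a smoothed binary search select the active stage. Stage $j$ has an entry variable $b_j$ and an exit variable $c_j$.

Let $S(t)=3t^2-2t^3$ on $[0,1]$, with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Then $0\le S'\le3/2$ and $S'$ is $6$-Lipschitz. Put
$$\chi(t)=\int_0^tS(|u|-1)\,du,\qquad\psi(t)=t-\chi(t),\qquad\zeta(t)=\frac{\psi(12t)}{12}.$$
The function $\psi$ is nondecreasing, $\psi(t)=t$ on $[-1,1]$, $\psi'(t)=0$ for $|t|\ge2$, and $|\psi|\le3/2$. Also $|\zeta|\le1/8$ and $\zeta'(0)=1$.

Fix $J\ge1$ and $m=2^J-1$. For $b,c\in\mathbb R^m$ and $1\le i\le m$ define
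$$e_i=\chi'(b_i)\Big(1-S\Big(\sum_{l>i}b_l^2\Big)\Big),\qquad E_i=e_i\,\zeta(c_i),\qquad\rho_i=\psi(c_i)+\psi(b_i-c_i)-E_i,$$
and set $\rho_{m+1}=0$. Then $|\rho_i|\le4$, $0\le e_i\le1$ and $\|\nabla e_i\|\le4$. If $e_l\ne0$ then $|b_l|>1$, so $e_i=0$ for all $i<l$. Hence at most one $e_i$ is nonzero at any point. Since $e_i\ge0$, the gradients of the others vanish there as well.

Consider the complete binary search tree with nodes $1,\dots,m$ and external leaves $1,\dots,m+1$, both numbered from left to right. The path to leaf $i$ turns left at node $i$ if $i\le m$, and turns right at node $i-1$ if $i\ge2$. The nodes have heights $\nu=0,\dots,J-1$, the root being the highest. Set
$$r_\nu=\frac{2^{\nu+2}}{(\nu+1)^2}\ge1,\qquad H_0=8,\qquad H_{\nu+1}=2H_\nu+2r_\nu,$$
$$a_\nu(t)=\int_0^t\max\big\{0,\min\{u,\,1,\,2r_\nu+1-u\}\big\}\,du.$$
Then $H_\nu/2^\nu=8+\sum_{l<\nu}r_l/2^l\le15$. Also $0\le a_\nu\le2r_\nu$, $a_\nu'(0)=0$, and $a_\nu'=1$ on $[1,2r_\nu]$.

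Give leaf $i$ the value $\rho_i$. A node $j$ of height $\nu$, whose left and right children have values $v_j^-$ and $v_j^+$, receives the value
$$a_\nu(c_j)+(1-G_j)\,v_j^-+G_j\,(H_\nu+v_j^+),\qquad G_j=S(c_j/r_\nu-1).$$
Let $V(b,c)$ be the value of the root. Consider a walk from the root that turns right at node $j$ with probability $G_j$. If $W_j$ and $P_i$ are its probabilities of reaching node $j$ and leaf $i$, then
$$V=\sum_{j=1}^mW_j\big(a_{\nu(j)}(c_j)+H_{\nu(j)}G_j\big)+\sum_{i=1}^{m+1}P_i\rho_i.\tag{4.1}$$

Finally, let $c^-=\min(c,0)$ componentwise. Put $U(c)=\frac12\|c^-\|^2$ if $\|c^-\|\le1$, and $U(c)=\|c^-\|-\frac12$ otherwise. Its gradient $c^-/\max\{1,\|c^-\|\}$ is $1$-Lipschitz. Define
$$\Gamma(b,c)=U(c)-V(b,c)-\sum_{i=1}^mE_i.$$

**Proposition 4.1** *There is an absolute constant $C_1\ge1$ such that:*

*(i) $\Gamma(0,0)=0$ and $\Gamma\ge-30m$;*

*(ii) $\|\nabla\Gamma\|\le C_1J^3$, and $\nabla\Gamma$ is $C_1$-Lipschitz;*

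*(iii) if $c_m=0$, then $\|\nabla_b\Gamma+\nabla_c\Gamma\|\ge1/2$;*

*(iv) if $c_j=0$ and $b_l=0$ for all $l>j$, then $\partial\Gamma/\partial c_j=-\chi'(b_j)$;*

*(v) if $j\ge2$ and $c_{j-1}=b_j=0$, then $\partial\Gamma/\partial b_j=0$.*

**Proof:** By induction, the children of a node of height $\nu$ have values in $[-4,H_\nu-4]$, and $V\le H_J-4\le30m-4$. This gives (i), as well as
$$H_{\nu(j)}+v_j^+-v_j^-\ge0.\tag{4.2}$$

To prove (ii), denote by dots the derivatives along a line traversed at unit speed. First derivatives are locally Lipschitz, and second derivatives are understood almost everywhere. At height $\nu$ we have $|\dot G_j|\le2/r_\nu$ and $|\ddot G_j|\le6/r_\nu^2$, and the weights $W_j$ sum to one.

Let $w_\nu$ and $\bar w_\nu$ be the sums of $|\dot W_j|$ and of $|\ddot W_j|$ over the nodes of height $\nu$. Define $w_{-1}$ and $\bar w_{-1}$ in the same way from the $P_i$. Both sums vanish at the root, and the product rule gives
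$$w_{\nu-1}\le w_\nu+\frac4{r_\nu},\qquad\bar w_{\nu-1}\le\bar w_\nu+\frac{8w_\nu}{r_\nu}+\frac{12}{r_\nu^2}.$$
Hence $w_\nu\le C/r_\nu$ and $\bar w_\nu\le C/r_\nu^2$ for $\nu\ge0$, while $w_{-1},\bar w_{-1}\le C$.

The factor multiplying $W_j$ in (4.1) is at most $C2^\nu$. Its first and second derivatives are at most $C2^\nu/r_\nu$ and $\dot c_j^2+C2^\nu/r_\nu^2$ in absolute value. So height $\nu$ contributes at most $C(\nu+1)^2$ to $|\dot V|$, and at most
$$C(\nu+1)^42^{-\nu}+\sum_{j:\,\nu(j)=\nu}\dot c_j^2$$
to $|\ddot V|$. These bounds sum to at most $CJ^3$ and $C$, respectively.

Each $\rho_i$ and each $E_i$ is bounded by $C$, together with its first two derivatives. The last sum in (4.1) therefore contributes at most $C$. So does $\sum_iE_i$, because the first two derivatives of $E_i$ vanish almost everywhere on the part of the line where $E_i=0$. Adding $U$ proves (ii).

For the remaining claims we differentiate:
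$$-\frac{\partial\Gamma}{\partial c_j}=A_j+P_j\big[\psi'(c_j)-\psi'(b_j-c_j)\big]+(1-P_j)e_j\zeta'(c_j),\tag{4.3}$$
$$-\frac{\partial\Gamma}{\partial b_j}=P_j\psi'(b_j-c_j)+R_j.\tag{4.4}$$
Here, with $\nu=\nu(j)$,
$$A_j=-\frac{\partial U}{\partial c_j}+W_j\Big[a_\nu'(c_j)+\frac{dG_j}{dc_j}(H_\nu+v_j^+-v_j^-)\Big],\qquad R_j=\sum_{i=1}^m(1-P_i)\zeta(c_i)\frac{\partial e_i}{\partial b_j}.$$
By (4.2), every term of $A_j$ is nonnegative. At most one $\nabla e_i$ is nonzero, so $\|R\|\le1/2$.

Adding (4.3) and (4.4), we see that (iii) follows if the vector with components $A_j+P_j\psi'(c_j)$ has norm at least one. If some $c_j\le-1$, this holds because $\|\nabla U\|=1$.

Otherwise descend from the root, going left if $c_j<1$, going right if $c_j>2r_{\nu(j)}$, and stopping in the remaining case. Each of these moves has probability one. If we stop at node $j$, then $W_j=1$ and $A_j\ge1$. If we reach leaf $i$, then $P_i=1$, and $i\le m$ because $c_m=0$. We then turned left at node $i$, so $|c_i|<1$ and $\psi'(c_i)=1$. This proves (iii).

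In (iv) we have $A_j=0$ and $e_j=\chi'(b_j)$, so (4.3) equals $P_j\chi'(b_j)+(1-P_j)\chi'(b_j)$. In (v), $c_{j-1}=0$ gives $P_j=0$, and $b_j=0$ gives $\partial e_i/\partial b_j=0$ for every $i$. □

## 5 A lower bound based on hidden directions

We now join $b_j$ to $c_j$ by a long quadratic chain. Shifting a whole stage leaves this chain unchanged. The low curvature directions of $B$ will combine such shifts with extra coordinates that never appear in a gradient. We write $\mathcal X_l$ for the span of the first $l$ coordinate vectors.

**Proposition 5.1** *Let $\kappa\ge1$, $1/\kappa\le\theta\le1$ and $T\ge C\log^6(2\kappa)$, and put $N=\kappa^{3/4}\theta^{1/4}T$. There exist an integer $n_0\ge2$ with $\gamma N\le n_0\le CN$, a function $f_1$ of at most $3n_0/2$ variables, a $\theta$-admissible matrix $A$ for $f_1$ with condition number $\kappa$, and $\varepsilon_0>0$, such that:*

*(i) $f_1(0)=0$ and $f_1\ge-T\varepsilon_0^2$;*

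*(ii) $\|\nabla f_1\|_{A^{-1}}>\varepsilon_0$ on $\mathcal X_{n_0-1}$;*

*(iii) if $l<n_0$ and $x\in\mathcal X_l$, then $\nabla f_1(x)\in\mathcal X_{l+1}$.*

**Proof:** Let $\ell=\lfloor(\kappa/\theta)^{1/4}\rfloor$ and $n_0=m(\ell+1)$, where $m=2^J-1$ is chosen below. We work in $\mathbb R^{n_0+m}$. The first $n_0$ coordinates are $x_{j,i}$, with $1\le j\le m$ and $0\le i\le\ell$, in lexicographic order. Put
$$b_j=y_{j,0}=x_{j,0},\qquad c_j=y_{j,\ell}=x_{j,\ell},\qquad y_{j,i}=\sqrt\ell\,x_{j,i}\quad(0<i<\ell),$$
$$Q(x)=\sum_{j=1}^m\Big[\frac\ell2\sum_{i=1}^\ell(y_{j,i}-y_{j,i-1})^2-\chi(b_j-c_j)\Big].$$
Each bracket is at least $\frac12(b_j-c_j)^2-|b_j-c_j|$, so $Q\ge-m/2$. The second derivative of $Q$ along a unit direction lies in $[-3,\,4\ell^2+3]$.

Let $d_j$ be the vector that increases all of $y_{j,0},\dots,y_{j,\ell}$ by one. The $d_j$ are orthogonal and $\|d_j\|^2\le3$. Let $\xi_1,\dots,\xi_m$ be the last $m$ coordinate vectors. Let $\Pi$ be the orthogonal projector on the span of the orthonormal vectors $(d_j/\|d_j\|+\xi_j)/\sqrt2$. Define
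$$B=\mu\Pi+L(I-\Pi),\qquad\mu=16C_1/\Lambda,\qquad L=\kappa\mu.$$
Then $\theta L=16C_1\Lambda\ge16$ and $L\ge16\ell^2$. Since $Q$ is invariant under translations in the range of $\Pi$, the matrix $B$ is $\theta$-admissible for $Q$.

Next regard $\Gamma$ as a function on $\mathcal X_{n_0}$, with gradient in $\mathcal X_{n_0}$. For $x,z\in\mathcal X_{n_0}$ and $s=x-z$ we have $\|\Pi s\|^2\le\frac12\|s\|^2$, so $\|s\|_B^2\ge\frac L2\|s\|^2$. By Proposition 4.1(ii),
$$\|\nabla\Gamma(x)-\nabla\Gamma(z)\|_{B^{-1}}^2-\frac\theta8\|s\|_B^2\le\Big(\frac{C_1^2}\mu-\frac{\theta L}{16}\Big)\|s\|^2\le-\frac{C_1}2\|s\|^2\le\Gamma(x)-\Gamma(z)-\nabla\Gamma(z)^Ts.$$
Lemma A.1 therefore gives a function $F$ on $\mathbb R^{n_0+m}$ for which $B$ is $\theta$-admissible. It has the same values and gradients as $\Gamma$ on $\mathcal X_{n_0}$, and
$$F\ge-30m-\frac{C_1^2J^6}{2\mu}.$$
Set $f_1=F+Q$ and $A=2B$. Then $A$ is $\theta$-admissible for $f_1$, $f_1(0)=0$, and $f_1\ge-31m-C_1\Lambda J^6$.

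On $\mathcal X_{n_0-1}$ we have $c_m=0$ and $d_j^T\nabla f_1=\partial\Gamma/\partial b_j+\partial\Gamma/\partial c_j$. By Proposition 4.1(iii),
$$\|\nabla f_1\|_{A^{-1}}^2\ge\frac{\|\Pi\nabla f_1\|^2}{2\mu}\ge\frac1{48\mu}.$$
Thus (ii) holds with $\varepsilon_0^2=1/(50\mu)$. With this choice,
$$f_1\ge-C_2\,(m/\Lambda+J^6)\,\varepsilon_0^2$$
for an absolute constant $C_2\ge1$.

Let $J$ be the largest integer with $2^J\le\Lambda T/(2C_2)$. Then $J\le\log_2(\kappa T)$. If the constant in the hypothesis on $T$ is large enough, we have $J\ge1$ and $C_2J^6\le T/2$. This proves (i). The bounds on $n_0$ follow because $m$ is of order $\Lambda T$ and $\ell+1$ is of order $(\kappa/\theta)^{1/4}$.

For (iii), let $x\in\mathcal X_l$. The last $m$ components of $\nabla f_1(x)$ vanish by construction. Consider one of the first $n_0$ coordinates, in a position greater than $l+1$. This coordinate, its predecessor and all later ones are zero, so the quadratic part of $Q$ has zero derivative with respect to it. There are three cases.

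- If it is an interior coordinate of a stage, no other term depends on it.
- If it is $c_j$, the remaining derivative is $-\chi'(b_j)+\chi'(b_j)=0$, by Proposition 4.1(iv).
- If it is $b_j$, the remaining derivative vanishes by Proposition 4.1(v) and $\chi'(0)=0$. □

The function $f_1$ may have stationary points away from $\mathcal X_{n_0-1}$. One more variable removes the nonoptimal ones from the level set.

**Proposition 5.2** *Let $\theta=1$ and $T=1/(25600\,\sigma)$ in Proposition 5.1. There is a function $f$ of one more variable that has a $1$-admissible matrix with condition number $\kappa$, satisfies (2.2) for that matrix with $x_0=0$, and has property (iii). Moreover, $f-f^*>\frac12(f(0)-f^*)$ on $\mathcal X_{n_0-1}$.*

**Proof:** Append a coordinate, and extend $A$ to it by its smallest eigenvalue. We make all estimates in coordinates in which $A=I$, and call the new coordinate $t$. Put $\Delta_0=T\varepsilon_0^2\ge\varepsilon_0^2$. Let $\varrho\ge|t|$ be the distance to $\mathcal X_{n_0-1}$, and define
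$$u=f_1+\Delta_0,\qquad\bar u=2\Delta_0\,\psi\Big(\frac u{2\Delta_0}\Big),\qquad f_2=\frac{\varepsilon_0t}{20}\,S\Big(\frac{4\varrho}{\varepsilon_0}-1\Big),\qquad w=\bar u+f_2.$$
Since $u\ge0$ and $\nabla u$ is $1$-Lipschitz, $\|\nabla u\|^2\le2u$. Hence $\|\nabla\bar u\|^2\le8\Delta_0$, and the second derivatives of $\bar u$ along unit directions are at most $9$ in absolute value.

The factor $S$ in $f_2$ varies only where $\varepsilon_0/4\le\varrho\le\varepsilon_0/2$. There $\|\nabla\varrho\|=1$ and $\|\nabla^2\varrho\|\le1/\varrho$. It follows that $\|\nabla f_2\|\le\varepsilon_0/4$, and the second derivatives of $f_2$ are at most $4$ in absolute value. In particular $\|\nabla w\|^2\le10\Delta_0$.

Let $\Theta(v)=\max\{0,v+3\Delta_0\}^2/\Delta_0$ for $v\le\Delta_0$, continued by its tangent line for $v>\Delta_0$. Set $f=\Theta(w)$. Since $0\le\Theta'\le8$ and $0\le\Theta''\le2/\Delta_0$, the matrix $128A$ is $1$-admissible for $f$.

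We have $f(0)=16\Delta_0$, and $f^*=0$ is attained when $t$ is sufficiently negative. Near $\mathcal X_{n_0-1}$ the function $f_2$ vanishes. So on that subspace $f\ge9\Delta_0$, and $\nabla f$ is a multiple of $\nabla f_1$. This gives property (iii) and the last claim.

It remains to check (2.2) on the level set $\{w\le\Delta_0\}$. If $\varrho\ge\varepsilon_0/2$, then $\partial w/\partial t=\varepsilon_0/20$. If $\varrho<\varepsilon_0/2$, then $|f_2|\le\Delta_0/40$, so $\bar u<2\Delta_0$ and $\nabla\bar u=\nabla f_1$. In this case Proposition 5.1(ii) gives $\|\nabla w\|\ge\varepsilon_0/2-\varepsilon_0/4$. Since $\Theta'(w)^2=4f/\Delta_0$ on the level set,
$$\|\nabla f\|_{(128A)^{-1}}^2\ge\frac1{128}\cdot\frac{4f}{\Delta_0}\cdot\frac{\varepsilon_0^2}{400}=2\sigma f.\qquad\square$$

We can now state the lower bound that matches Theorem 3.4.

**Theorem 5.3** *There are absolute constants $\gamma,C>0$ with the following property. Let $\kappa\ge1$, and consider either of the following problems under Assumption 2.1, with $M=I$ and $x_0=0$.*

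*(a) Find $x$ with $\|g(x)\|_{B^{-1}}\le\varepsilon$, where $\Delta/\varepsilon^2\ge C\log^6(2\kappa)$. Put $N=\kappa^{3/4}\theta^{1/4}\Delta/\varepsilon^2$.*

*(b) Find $x$ with $f(x)-f^*\le\frac12(f(0)-f^*)$, where $\theta=1$ and (2.2) holds with $1/\sigma\ge C\log^6(2\kappa)$. Put $N=\kappa^{3/4}/\sigma$.*

*Let $n\ge CN$. Then there is an instance that no span method solves within $\gamma N$ iterations. Moreover, for every deterministic method there is an instance on which it produces no solution from at most $\gamma N$ gradients and at most $n/2$ function values.*

**Proof:** For (a) take the function of Proposition 5.1 with $T=\Delta/\varepsilon^2$, and for (b) take that of Proposition 5.2. Call it $f$, and call its admissible matrix $B$. Multiplying $f$ and $B$ by a constant multiplies both the gap and $\|g\|_{B^{-1}}^2$ by that constant. Rescaling $x$ changes neither. We can thus meet the prescribed $\Delta$ and $\varepsilon$, and arrange that $\kappa^{-1}I\preceq B\preceq I$. Choose $\gamma$ so that $\gamma N\le n_0-1$.

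Let $n_1\le2n_0$ be the number of variables. For a matrix $O\in\mathbb R^{n\times n_1}$ with orthonormal columns $o_i$, set
$$f_O(x)=f(O^Tx),\qquad B_O=OBO^T+(I-OO^T).$$
This is an instance with the same parameters, and $x$ is not a solution if $O^Tx\in\mathcal X_{n_0-1}$. For a span method, property (iii) shows inductively that $O^Tx\in\mathcal X_l$ after $l$ iterations. This proves the first claim.

For a deterministic method we choose $O$ during the run, as in [4, 14]. When the $(l+1)$-th gradient is requested, choose $o_{l+1}$ orthogonal to the earlier columns and to all points produced so far. Stop when the method terminates or makes a request beyond its budget. Then choose the remaining columns in the same way. This is possible because $n_1+\gamma N+n/2+1\le n$ for $C$ large enough.

Every point produced while $l$ gradients are known satisfies $O^Tx\in\mathcal X_l$. Its function value is determined by $o_1,\dots,o_l$, and by (iii) its gradient is determined by $o_1,\dots,o_{l+1}$. Hence all answers can be given when requested, they agree with the final $f_O$, and no point produced is a solution. □

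By Remark 2.3, the first claim covers the whole family of preconditioners in [2], with limited or full memory. In this regime their worst-case number of iterations cannot be of smaller order than that of Algorithm R-PNCG with $M=I$.

### 5.1 Issues on randomization and rounding

The bound for span methods allows random coefficients, but a general randomized method may leave the span. We show that this gives no dimension-free improvement if arbitrarily small rounding errors are allowed. An oracle has *backward error $\eta$* if it answers a request at $x$ with the exact value or gradient at some $x'$ with $\|x'-x\|\le\eta\|x\|$.

**Proposition 5.4** *In the setting of Theorem 5.3, let $\eta>0$, $N'\ge1$ and $n\ge CN(1+N'/\eta^2)$. Consider a randomized method making at most $N'$ requests, at most $\gamma N$ of them for gradients. There are an instance and an oracle with backward error $\eta$ such that, with probability at least $1/2$, none of the evaluated points $x'$ is a solution.*

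**Proof:** Choose $O$ uniformly at random. When $l$ gradients are known, answer a request at $x$ by evaluating $f_O$ or its gradient at
$$x'=x-\sum_{i>l}(o_i^Tx)\,o_i.$$
Then $O^Tx'\in\mathcal X_l$, so $x'$ is not a solution.

In this process $x$ depends only on the random seed and on $o_1,\dots,o_l$. Given these, each later column is uniform on the unit sphere of the orthogonal complement of $o_1,\dots,o_l$. The conditional mean of $\|x'-x\|^2$ is therefore at most $n_1\|x\|^2/(n-n_1)$. By Markov's inequality, the probability that some answer exceeds the allowed error is at most
$$\frac{N'n_1}{\eta^2(n-n_1)}\le\frac12.$$
Let the oracle answer exactly from the first such request onwards. Averaging over $O$ gives a fixed instance. □

## 6 Conclusions

For large scale nonconvex problems, the counterpart of the conjugate gradient factor $\sqrt\kappa$ is $\kappa^{3/4}$. A restarted two-term recurrence attains it with only a Lipschitz gradient. Under the conditions of Theorem 5.3 no deterministic method does better, however it builds its preconditioners. This is a worst-case statement, and it is compatible with the practical gains reported in [2]. We have not tested Algorithm R-PNCG numerically.

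Our lower bounds do not cover dimensions much smaller than the number of iterations, or values of $\Delta/\varepsilon^2$ and $1/\sigma$ below $C\log^6(2\kappa)$. They do not establish the factor $\log(1/\tau)$ in Theorem 3.4(ii). We also do not know whether they extend to general randomized methods with an exact oracle, or whether the logarithmic number of function values per gradient is necessary.

## A Appendix

The following is a form of the $C^{1,1}$ extension theorem of Wells [18]. The convex envelope formula comes from [1], and extensions with a controlled minimum are used in [8]. We include a proof of the version we need.

**Lemma A.1** *Let $B\succ0$, $\theta\in(0,1]$, $\emptyset\ne X\subseteq\mathbb R^n$, $h:X\to\mathbb R$ and $G:X\to\mathbb R^n$. Suppose that $h-\frac12\|G\|_{B^{-1}}^2\ge h_0$ on $X$ and that, for all $x,z\in X$,*
$$h(x)-h(z)-G(z)^T(x-z)\ge\|G(x)-G(z)\|_{B^{-1}}^2-\frac\theta8\|x-z\|_B^2.\tag{A.1}$$
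*Then there is $F\in C^1(\mathbb R^n)$ such that $B$ is $\theta$-admissible for $F$, $F\ge h_0$, and $F=h$, $\nabla F=G$ on $X$.*

**Proof:** We may assume $B=I$. For $x\in X$ put
$$q_x(u)=h(x)+G(x)^T(u-x)+\tfrac12\|u-x\|^2,\qquad l_x(u)=h(x)+G(x)^T(u-x)-\tfrac\theta2\|u-x\|^2.$$
Use (A.1) and the inequality $y^Tv\ge-\|y\|^2-\frac14\|v\|^2$, with $y=G(x)-G(z)$ and $v=u-x$. This gives
$$q_x(u)-l_z(u)\ge\tfrac14\|u-x\|^2+\tfrac\theta2\|u-z\|^2-\tfrac\theta8\|x-z\|^2\ge0.$$
Also $q_x\ge h_0$.

Let $q=\inf_xq_x+\frac\theta2\|\cdot\|^2$, let $\hat q$ be the largest convex function below $q$, and set $F=\hat q-\frac\theta2\|\cdot\|^2$. The functions $l_z+\frac\theta2\|\cdot\|^2$ and $h_0+\frac\theta2\|\cdot\|^2$ are convex minorants of $q$. Therefore
$$\max\{h_0,l_z\}\le F\le q_z\qquad\text{for all }z\in X.\tag{A.2}$$

The function $q$ is an infimum of quadratics with Hessian $(1+\theta)I$, so $q-\frac{1+\theta}2\|\cdot\|^2$ is concave. Hence, for each $v$, the convex function
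$$u\mapsto\tfrac12\big[\hat q(u+v)+\hat q(u-v)\big]-\tfrac{1+\theta}2\|v\|^2$$
lies below $q$, and therefore below $\hat q$. This shows that $\hat q-\frac{1+\theta}2\|\cdot\|^2$ is concave.

Thus $F+\frac\theta2\|\cdot\|^2$ is convex and $F-\frac12\|\cdot\|^2$ is concave. It follows that $F$ is $C^1$ and satisfies (2.1). The interpolation conditions follow from (A.2) at and near $u=z$. □

## References

[1] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, Journal of Functional Analysis, 274 (2018), pp. 3003–3032.

[2] A. Caliciotti, G. Fasano, and M. Roma, *Preconditioned Nonlinear Conjugate Gradient methods based on a modified secant equation*, Applied Mathematics and Computation, DOI: 10.1016/j.amc.2017.08.029.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Accelerated methods for nonconvex optimization*, SIAM Journal on Optimization, 28 (2018), pp. 1751–1772.

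[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Mathematical Programming, 184 (2020), pp. 71–120.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points II: first-order methods*, Mathematical Programming, 185 (2021), pp. 315–355.

[6] R. Chan-Renous-Legoubin and C. W. Royer, *A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression*, EURO Journal on Computational Optimization, 10 (2022), 100044.

[7] A. Cutkosky, H. Mehta, and F. Orabona, *Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion*, in International Conference on Machine Learning, 2023.

[8] Y. Drori and O. Shamir, *The complexity of finding stationary points with stochastic gradient descent*, in International Conference on Machine Learning, 2020.

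[9] W. Gao, Y.-C. Chu, Y. Ye, and M. Udell, *Gradient methods with online scaling*, arXiv:2411.01803, 2024.

[10] L. Grippo and S. Lucidi, *A globally convergent version of the Polak–Ribière conjugate gradient method*, Mathematical Programming, 78 (1997), pp. 375–391.

[11] W. Hager and H. Zhang, *A survey of nonlinear conjugate gradient methods*, Pacific Journal of Optimization, 2 (2006), pp. 35–58.

[12] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, *Searching for optimal per-coordinate step-sizes with multidimensional backtracking*, in Advances in Neural Information Processing Systems, 2023.

[13] H. Li and Z. Lin, *Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity*, Journal of Machine Learning Research, 24 (2023).

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

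[15] Yu. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, *Primal-dual accelerated gradient methods with small-dimensional relaxation oracle*, Optimization Methods and Software, 36 (2021), pp. 773–810.

[16] J. Nocedal and S. Wright, *Numerical Optimization*, Springer, New York, second ed., 2006.

[17] B. T. Polyak, *Gradient methods for the minimisation of functionals*, USSR Computational Mathematics and Mathematical Physics, 3 (1963), pp. 864–878.

[18] J. C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, Journal of Differential Geometry, 8 (1973), pp. 135–152.

[19] P. Yue, C. Fang, and Z. Lin, *On the lower bound of minimizing Polyak–Łojasiewicz functions*, in Conference on Learning Theory, 2023.

[20] D. Zhou, *Sharp first-order lower bounds for higher-order smooth nonconvex optimization*, arXiv:2606.05438, 2026.
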